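\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm, algpseudocode}
\usepackage{hyperref}

\newcommand{\ind}{\stackrel{\text{ind}}{\sim}}
\newcommand{\thetatrain}{\hat{\theta}^{(1)}}
\newcommand{\ytrain}{y^{(1)}}
\newcommand{\ytest}{y^{(2)}}
\newcommand{\msehat}{\widehat{\mathrm{MSE}}_{\epsilon}}
\newcommand{\msethin}{\mathrm{MSE}_{\epsilon}}
\newcommand{\E}[1]{\mathbb{E}\!\left[\,#1\,\right]}
\newcommand{\Var}[1]{\operatorname{Var}\!\left[\,#1\,\right]}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Unbiasedness of Data Thinning for Model Validation:\\ A Direct Proof}
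\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small area models must usually be validated on the survey estimates used to fit them. Data thinning makes this possible by dividing each estimate into a training and a test component. Kawano, Parker and Li showed that a corrected test error is unbiased for the mean squared error of any estimator fitted to the training component. Existing proofs first establish, or cite, the independence of the two components and the moments of the test component. In this paper, we prove the theorem without either. The error of the validation score in each area, multiplied by the joint density, is an exact derivative, so it integrates to zero. The argument starts from the definition of the algorithm and uses only the product rule, the fundamental theorem of calculus and iterated integration. It requires no smoothness or moment condition on the estimator. The same identity gives the variance of the score, and its bias when the sampling variances are misspecified.
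\end{abstract}

\section{Introduction}

Small area estimation (SAE) supplies figures on poverty, employment and health for regions in which a survey reaches few people. These figures depend on a model, often a variant of that of \citet{fay1979}. An analyst choosing among models typically has one direct estimate per area, its sampling variance, and no further data to test against.

\citet{kawano2026} address this problem with data thinning, which uses simulated noise to divide each direct estimate into a part for fitting and a part for testing. Their main theorem (Theorem~3.2 there) states that the test error, less a known constant, is unbiased for the mean squared error (MSE) of the fitted estimator. Their analysis of the bias-variance tradeoff starts from this fact. Our aim is to prove it from the definitions with as little machinery as possible.

\subsection{Existing Proofs and Their Prerequisites}

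The construction has a long history. \citet{breiman1992} added Gaussian noise to the response to estimate prediction error. Pairs formed by adding and subtracting the same noise were used for error estimation by \citet{tian2020} and \citet{oliveira2024}, for image denoising by \citet{pang2021}, and for inference after selection by \citet{rasines2023} and \citet{leiner2025}. \citet{chen2022} gives unbiased loss estimates under unequal variances, together with their conditional variances. The proofs of unbiasedness that we know have three stages.

\begin{itemize}
\item \textbf{Independence (A):} The joint law of the training and test components is derived and shown to be a product.
\item \textbf{Test moments (B):} The mean and variance of the test component are computed.
\item \textbf{Factorization (C):} The squared test error is expanded, and its terms are evaluated separately using (A) and (B).
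\end{itemize}

\citet{kawano2026} carry out (C) and import (A) and (B) from the thinning theorem of \citet[Theorem~1]{neufeld2024}. That theorem applies once the thinning step has been identified as the conditional law of a Gaussian summand given the sum.

The shortest complete route we know is that of \citet[Proposition~1 and Corollary~1]{oliveira2024}. Their estimator is the equal-variance case of the one studied here, with the correction replaced by a random term of the same mean. For (A), they note that the components are jointly Gaussian, compute the cross-covariance, and invoke the theorem that uncorrelated jointly Gaussian vectors are independent. Their Remark~1 singles out this step as the reason for assuming normality. Recent work reasons in the same way \citep[Section~2.2]{chattopadhyay2026}. One can also obtain (A) from a rotation or a change of variables in the density, but the three stages remain.

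\subsection{A Direct Proof for Area-level Models}

In this paper, we replace all three stages by one differentiation. We hold the training data fixed and vary the original direct estimate in a single area. The fitted model does not change in this direction, and the logarithmic derivative of the joint density is a multiple of the test noise. This gives an explicit antiderivative for the quantity that must integrate to zero. We never derive the joint law of the two components (A), compute a Gaussian moment (B), or factor an expectation (C). The correction term is produced by the product rule.

The device is the integration by parts of \citet{stein1981}. In Stein's unbiased risk estimate the derivative falls on the estimator, which must therefore be weakly differentiable; \citet{oliveira2024} recover that estimate as the added noise vanishes. Our contribution is to apply the device at a fixed noise level, in a direction along which every estimator is constant. We have not seen the theorem proved this way.

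Section~\ref{sec:background} defines the algorithm and the validation score. Section~\ref{sec:main} proves the theorem and then reuses the calculation for the estimator variance and for misspecified sampling variances. Section~\ref{sec:discussion} discusses the extent of the simplification.

\section{Background}\label{sec:background}

\subsection{Gaussian Data Thinning}

For areas $i=1,\ldots,m$, let $y_i$ be a direct estimate of the population mean $\theta_i$, with sampling variance $d_i$. Algorithm~\ref{alg:thin} divides $y=(y_1,\ldots,y_m)$ into a training vector $\ytrain$ and a test vector $\ytest$. We use its definition and none of its known properties.

\begin{algorithm}[H]
\caption{Gaussian Data Thinning \citep{neufeld2024}}\label{alg:thin}
\begin{algorithmic}[1]
\Require Estimates $y_i$, variances $d_i$, and a training fraction $\epsilon\in(0,1)$
\State Given $y$, draw $\ytrain_i \ind N\big(\epsilon y_i,\ \epsilon(1-\epsilon)d_i\big)$ for $i=1,\ldots,m$
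\State \Return $\ytrain$ and $\ytest:=y-\ytrain$
\end{algorithmic}
\end{algorithm}

\subsection{The Validation Score and Its Target}

Let $\thetatrain$ be an estimator of $\theta$ computed from $\ytrain$. The thinned-data oracle MSE, and the estimator of it proposed by \citet{kawano2026}, are
\[
\msethin:=\frac1m\sum_{i=1}^m\E{\big(\thetatrain_i-\theta_i\big)^2},
\qquad
\msehat:=\frac1m\sum_{i=1}^m\left[\Big(\thetatrain_i-\frac{\ytest_i}{1-\epsilon}\Big)^{2}-\frac{d_i}{1-\epsilon}\right].
\]

\section{MSE-Based Validation by Differentiation}\label{sec:main}

\subsection{Assumptions and Notation}

\begin{assumption}[Gaussian direct estimates]\label{assump:framework}
The means $\theta_i$ are fixed, the variances $d_i>0$ are known, and $y_i\ind N(\theta_i,d_i)$.
\end{assumption}

Expectations average over both sampling and thinning. Each $\thetatrain_i$ may be any measurable real function of the whole vector $\ytrain$, and $\msethin$ may be infinite. We denote the estimation error, the test noise and the correction by
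\[
\delta_i:=\thetatrain_i-\theta_i,\qquad
\eta_i:=\frac{y_i-\ytrain_i}{1-\epsilon}-\theta_i,\qquad
v_i:=\frac{d_i}{1-\epsilon},
\]
so that the $i$th summand of $\msehat$ is $(\delta_i-\eta_i)^2-v_i$.

\subsection{Unbiasedness of the MSE Estimator}

\begin{theorem}[Unbiased MSE estimation; \citealp{kawano2026}]\label{thm:main}
Under Assumption~\ref{assump:framework}, for every $\epsilon\in(0,1)$ and every estimator $\thetatrain$,
\[
\E{\msehat}=\msethin .
\]
\end{theorem}

\begin{proof}
Let $f$ be the joint density of $(y,\ytrain)$. Fix an area $i$, hold $\ytrain$ and all $y_j$ with $j\neq i$ constant, and let a prime denote differentiation in $y_i$. By Assumption~\ref{assump:framework} and Algorithm~\ref{alg:thin}, as a function of $y_i$,
\[
f\;\propto\;\exp\left\{-\frac{(y_i-\theta_i)^2}{2d_i}-\frac{(\ytrain_i-\epsilon y_i)^2}{2\epsilon(1-\epsilon)d_i}\right\},
\]
and therefore
\begin{equation}\label{eq:score}
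d_i f'=\Big(\theta_i-y_i+\frac{\ytrain_i-\epsilon y_i}{1-\epsilon}\Big)f=-\eta_i f .
\end{equation}
Since $\delta_i'=0$ and $d_i\eta_i'=v_i$, the product rule gives
\begin{equation}\label{eq:key}
\big[d_i(2\delta_i-\eta_i)f\big]'
=\big[-v_i-\eta_i(2\delta_i-\eta_i)\big]f
=\big[(\delta_i-\eta_i)^2-v_i-\delta_i^2\big]f .
\end{equation}
Any polynomial in $y_i$ times $f$ is integrable in $y_i$ and vanishes as $y_i\to\pm\infty$. The left side thus integrates to zero, so
\begin{equation}\label{eq:line}
\int_{\mathbb R}(\delta_i-\eta_i)^2f\dd y_i=\int_{\mathbb R}(\delta_i^2+v_i)f\dd y_i .
\end{equation}
Both integrands are nonnegative, so we may integrate over the remaining variables to get $\E{(\delta_i-\eta_i)^2}=\E{\delta_i^2}+v_i$. Subtract $v_i$ and average over $i$.
\end{proof}

This completes the proof of the main theorem. The rest of the section records what else follows from the same calculation.

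\begin{remark}[Randomized fits and zero variances]
If the fit uses an independent random seed, as a Gibbs sampler does, hold the seed fixed and integrate over it last. Areas with $d_i=0$ can also be allowed. Their coordinates are constant and are omitted from $f$, and their summands equal $\delta_i^2$ because $\eta_i=v_i=0$.
\end{remark}

\begin{remark}[Conditional and likelihood-based validation]
Integrating \eqref{eq:line} over the other $y_j$ only, and dividing by the marginal density of $\ytrain$, gives $\E{(\delta_i-\eta_i)^2\mid\ytrain}=\delta_i^2+v_i$. Thus $\msehat$ is conditionally unbiased for the realized loss. The predictive log-likelihood of \citet[Section~5]{kawano2026} is
\[
\ell_\epsilon=-\frac12\sum_{i=1}^m\left[\log\big(2\pi(1-\epsilon)d_i\big)+\frac{(\delta_i-\eta_i)^2}{v_i}\right],
\]
so we also obtain their formula $\E{\ell_\epsilon\mid\ytrain}=C-\frac12\sum_i\delta_i^2/v_i$, where $C$ does not depend on the estimator.
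\end{remark}

\subsection{The Estimator Variance}

Write $L:=m^{-1}\sum_i\delta_i^2$ for the realized loss and $R_i:=(\delta_i-\eta_i)^2-v_i-\delta_i^2$ for the last bracket in \eqref{eq:key}. Then
\begin{equation}\label{eq:decomp}
\msehat=L+\frac1m\sum_{i=1}^m R_i .
\end{equation}
With $\ytrain$ fixed, $R_i$ is the only term that involves $y_i$, so \eqref{eq:key} makes the terms orthogonal. This recovers the variance formula in Proposition~3.7 of \citet{kawano2026}.

\begin{proposition}[Variance of the validation score]\label{prop:variance}
Under Assumption~\ref{assump:framework}, if $\msethin<\infty$, then
\[
\Var{\msehat}=\Var{L}+\frac{2}{m^2}\sum_{i=1}^m\Big(v_i^2+2v_i\,\E{\delta_i^2}\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:variance}.

\subsection{Misspecified Sampling Variances}

When the algorithm is run with incorrect variances, the training and test components are correlated \citep[Section~2.3]{neufeld2024}, and stage (A) fails. Our calculation still applies, with one extra term in \eqref{eq:score}.

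\begin{proposition}[Bias under misspecified variances]\label{prop:misspec}
Suppose that $y_i\ind N(\theta_i,s_i)$ with $s_i>0$, while Algorithm~\ref{alg:thin} and $\msehat$ use fixed values $d_i>0$. Define $\msethin$ under the resulting law, and suppose it is finite. Then
\[
\E{\msehat}-\msethin=\frac1m\sum_{i=1}^m(s_i-d_i)\left(1-\frac{2}{s_i}\operatorname{Cov}\big[\thetatrain_i,\,y_i\big]\right).
\]
\end{proposition}

The proof is in Appendix~\ref{app:misspec}. The model-dependent part of the bias has the form of a covariance penalty \citep{efron2004}. Understating the variances favors estimators that follow the direct estimates closely, and overstating them favors heavier smoothing.

\section{Discussion and Future Work}\label{sec:discussion}

We have derived the unbiasedness of thinning-based validation from the single identity \eqref{eq:key}. The earlier proofs are already short, and for a reader who takes the thinning theorem as given, stage (C) alone is as brief as our argument. The saving is in the complete proof, which no longer needs that theorem or any multivariate Gaussian theory to replace it. Normality enters through \eqref{eq:score}. Solving that differential equation would recover the law of the test component given the training data, but unbiasedness follows without solving it.

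The theorem concerns the thinned-data MSE. Its gap from the full-data MSE, and the resulting choice of $\epsilon$, are separate questions studied by \citet{kawano2026}, and we add nothing to them here. Proposition~\ref{prop:misspec} also treats the supplied variances as fixed. In a survey they are estimated from the same sample as $y$, so the fitted model may depend on $y_i$ through them. Extending the calculation to that setting is a natural next step.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:variance}: Variance of the Validation Score}\label{app:variance}

\begin{proof}
By \eqref{eq:key}, $R_if=[d_i(2\delta_i-\eta_i)f]'$. Also $d_iR_i'=2v_i(\eta_i-\delta_i)$. Integrating by parts in $y_i$,
\[
\int R_i^2f\dd y_i
=2v_i\int(\eta_i-2\delta_i)(\eta_i-\delta_i)f\dd y_i
=2v_i\int\big(v_i+2\delta_i^2+R_i-\delta_i\eta_i\big)f\dd y_i .
\]
The last two terms integrate to zero by \eqref{eq:key} and \eqref{eq:score}. Integrating over the remaining variables gives
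\[
\E{R_i^2}=2v_i^2+4v_i\,\E{\delta_i^2}<\infty .
\]
If $\Var{L}=\infty$, both sides of the claim are therefore infinite by \eqref{eq:decomp}. Otherwise, let $H$ be $1$, $L$, or $R_j$ with $j\neq i$. Then $H$ is square integrable and, as a function of $(y,\ytrain)$, does not involve $y_i$. Integrating first over $y_i$ gives $\E{HR_i}=0$. Hence each $R_i$ has mean zero, the terms of \eqref{eq:decomp} are uncorrelated, and their variances add.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:misspec}: Bias Under Misspecified Variances}\label{app:misspec}

\begin{proof}
The first denominator in the exponent of $f$ is now $2s_i$. Setting $r_i:=(1-d_i/s_i)(y_i-\theta_i)$, equations \eqref{eq:score} and \eqref{eq:key} become
\[
d_if'=(r_i-\eta_i)f,\qquad
\big[d_i(2\delta_i-\eta_i)f\big]'=\big[R_i+(2\delta_i-\eta_i)r_i\big]f .
\]
The variables $\delta_i$, $\eta_i$ and $r_i$ are square integrable, so Fubini's theorem applies. Integrating first over $y_i$ gives
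\[
\E{R_i}=\E{\eta_ir_i}-2\,\E{\delta_ir_i}.
\]
Algorithm~\ref{alg:thin} gives $\E{\eta_i\mid y}=y_i-\theta_i$, so $\E{\eta_ir_i}=s_i-d_i$. By the definition of $r_i$, we have $\E{\delta_ir_i}=(1-d_i/s_i)\operatorname{Cov}\big[\thetatrain_i,y_i\big]$. Taking expectations in \eqref{eq:decomp} completes the proof.
\end{proof}

\end{document}
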